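\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{Exact Phase Retrieval Thresholds for Generic Translates of Every Semi-algebraic Prior}
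\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bendory, Dym, Edidin and Suresh showed that the power spectrum determines, up to sign, every signal in a generic linear translate of an $M$-dimensional semi-algebraic set $\M\subset\R^N$ when $N\ge 4M$, and in a generic rotation when $N\ge 4M+2$. We determine how far these bounds can be improved for each individual prior. We give the exact threshold for generic linear translates and for generic rotations, both for all signals and for generic signals. Below the threshold, an open set of matrices fails. For $M\ge2$, the threshold for all signals under linear translates is always $4M-4$, $4M-2$ or $4M$. It is $4M$ unless, apart from a subset of lower dimension, $\M$ lies in a cone or a central quadric of dimension $M$. Under rotations it lies between $4M-4$ and $4M+2$, and we characterize the priors that need $4M+2$. We deduce exact thresholds for ReLU networks with a generic last layer and for sparsity in a generic orthonormal basis. The results extend to multi-reference alignment in reducible multiplicity-free representations and, for linear translates, to the second moment in cryo-EM.
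\end{abstract}

\section{Introduction}

The \emph{phase retrieval problem} asks for a signal $x\in\R^N$ given its power spectrum. The power spectrum has only $\lfloor N/2\rfloor+1$ distinct entries, so a prior on $x$ is needed. Subspaces, sparse vectors and images of ReLU networks are all semi-algebraic sets, and Bendory, Dym, Edidin and Suresh~\cite{BDES} gave guarantees for this whole class. Let $\M\subset\R^N$ be semi-algebraic of dimension $M$ and let $A\in\GL(N)$ be generic. They proved that the power spectrum determines, up to sign, a generic vector of $A\cdot\M$ if $N\ge 2M$, and every vector if $N\ge4M$. For generic $A\in\SO(N)$, their bounds are $2M+2$ and $4M+2$.

These guarantees use nothing about $\M$ but its dimension, and one may hope that a prior with more structure does much better. This happens for linear measurements: a subset of a $k$-dimensional subspace needs at most $k$ generic measurements, and $k$ may be far below $2M$. A worst-case example would not exclude similar savings in phase retrieval.

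In this paper we find the exact threshold of every semi-algebraic prior. It turns out that no prior saves more than two entries of the power spectrum relative to the bound $N\ge4M$. For linear translates, we list all priors of dimension at least two that save anything.

\subsection{Mathematical preliminaries and notation}

We use the dimension theory of semi-algebraic sets as presented in~\cite{BCR}. Such a set is a finite disjoint union of connected semi-algebraic analytic manifolds, which we call its \emph{pieces}. The image of a piece under a smooth semi-algebraic map has dimension equal to the maximal rank of the differential. A property is \emph{generic} if it holds outside a semi-algebraic subset of lower dimension. We set $\dim\emptyset=-1$. A vector of a prior is \emph{recoverable} if no vector of the prior, other than itself and its negative, has the same measurements.

Let $\M\subset\R^n$ be semi-algebraic of dimension $M\ge1$. For linearly independent $x,y\in\R^n$, put
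\[
\gamma(x,y)=([x+y],[x-y])\in\PP(\R^n)\times\PP(\R^n).
\]
Let $D(\M)$ be the image under $\gamma$ of the independent pairs in $\M\times\M$. Let $D_0(\M)$ be the image of those with $|x|=|y|$. Write $S_\rho$ for the sphere of radius $\rho$ about the origin. The thresholds depend on three integers:
\[
d(\M)=\dim D(\M),\qquad d_0(\M)=1+\dim D_0(\M),\qquad s(\M)=\max_{\rho>0}\dim(\M\cap S_\rho).
\]
Note that $s(\M)$ is $M-1$ or $M$. None of the three changes when $\R^n$ is included in a larger Euclidean space.

A \emph{cone} is a semi-algebraic set closed under multiplication by positive scalars. A \emph{central quadric} of dimension $M$ is a non-empty set $\{x\in L\mid Q(x)=1\}$, where $L$ is a linear subspace of dimension $M+1$ and $Q$ is a quadratic form on $L$, possibly degenerate.

\subsection{Main results}

Our first two results give necessary and sufficient conditions for recovery from the power spectrum.

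\begin{theorem}\label{thm.GL}
Let $N\ge2$ and let $\M\subset\R^N$ be semi-algebraic of dimension $M\ge1$.
\begin{enumerate}
\item A generic vector of $A\cdot\M$ is recoverable for generic $A\in\GL(N)$ if and only if $N\ge2M$.
\item Every vector of $A\cdot\M$ is recoverable for generic $A\in\GL(N)$ if and only if $N\ge2d(\M)$.
\end{enumerate}
When either inequality is violated, the corresponding recovery property fails on a non-empty open subset of $\GL(N)$.
\end{theorem}

\begin{theorem}\label{thm.SO}
Let $N\ge2$ and let $\M\subset\R^N$ be semi-algebraic of dimension $M\ge1$.
\begin{enumerate}
\item A generic vector of $A\cdot\M$ is recoverable for generic $A\in\SO(N)$ if and only if $N\ge2s(\M)+2$.
\item Every vector of $A\cdot\M$ is recoverable for generic $A\in\SO(N)$ if and only if $N\ge2d_0(\M)$.
\end{enumerate}
When either inequality is violated, the corresponding recovery property fails on a non-empty open subset of $\SO(N)$.
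\end{theorem}

The third result translates these thresholds into the geometry of the prior.

\begin{theorem}\label{thm.class}
Let $\M\subset\R^n$ be semi-algebraic of dimension $M\ge2$. Then
\[
2M-2\le d(\M)\le 2M,\qquad 2M-2\le d_0(\M)\le 2M+1,
\]
and the following hold.
\begin{enumerate}
\item $d(\M)<2M$ if and only if, outside a set of dimension less than $M$, the prior lies in a cone of dimension $M$ or in a single central quadric of dimension $M$.
\item $d(\M)=2M-2$ if and only if, outside a set of dimension less than $M-1$, the prior lies in the union of one $M$-dimensional linear subspace and a cone of dimension less than $M$.
\item $d_0(\M)=2M+1$ if and only if there is a radius $\rho$ such that $(\M\cap S_\rho)\setminus L$ has dimension $M$ for every linear subspace $L$ of dimension at most $M+1$.
\item If $\M$ is a cone, then $d_0(\M)=d(\M)$.
\item If $d_0(\M)<2M$, then a generic point of $\M$ has a neighborhood $\N$ in $\M$ of one of three kinds:
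\begin{enumerate}
\item $\N$ lies in a cone of dimension $M$;
\item each slice $\N\cap S_\rho$ lies in a linear subspace of dimension $M$;
\item $\N$ lies in a linear subspace $L$ of dimension $M+1$ and satisfies $Q(x)=\varphi(|x|)$, for a function $\varphi$ and a quadratic form $Q$ on $L$ that is not a multiple of $|x|^2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Thus the bound $N\ge 4M$ of~\cite{BDES} is exact for every prior other than the cones and quadrics of part~1. The larger bounds for rotations are needed only when an $M$-dimensional part of the prior has constant norm. Rotations can also do better than general linear maps. The following table, verified in Section~\ref{sec.examples}, gives the least $N$ at which all signals are recoverable for generic $A$, for four surfaces centered at the origin.
\begin{center}
\begin{tabular}{l|cccc}
 & plane & torus of revolution & round sphere & Clifford torus\\ \hline
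$\GL(N)$ & 4 & 8 & 6 & 8\\
$\SO(N)$ & 4 & 6 & 8 & 10
\end{tabular}
\end{center}

Sufficiency in Theorems~\ref{thm.GL} and~\ref{thm.SO} comes from a refinement of the incidence counts in~\cite{BDES,BDES2,DG}, and sufficiency in Theorem~\ref{thm.GL}(1) is already in~\cite{BDES}. The main contributions here are the converses and the classification. The sequel~\cite{BDES2} extends the guarantees of~\cite{BDES} to all compact groups. It tests their sharpness on particular examples, namely a finite group with $\M$ the whole space, and four points in the plane. Thresholds for phaseless measurements on a vector space are studied in~\cite{BCE,Edidin,KE,WX}, and recovery on a variety from linear measurements in~\cite{BGMV}. The lower bound closest to ours is due to Li~\cite{Li}, who found an open set of frames of $4M-5$ vectors in $\mathbb{C}^M$ that fail phase retrieval. Like Li, we apply the implicit function theorem at one non-degenerate ambiguous pair. Our task is to produce that pair for an arbitrary prior, including when the matrix must be orthogonal or the representation has multiplicities.

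\begin{remark}
The open set of failing matrices cannot in general be replaced by almost all matrices. Choose one real Fourier vector at each of $M$ distinct frequencies, and let $\M$ consist of their combinations with coefficients in $[1,2]$. The power spectrum embeds $A\cdot\M$ for all $A$ near the identity, even when $N=2M$.
\end{remark}

\subsection{Applications}

We first consider generative priors. The image of a ReLU network is a finite union of polyhedra, and the threshold can be read from their affine hulls.

\begin{corollary}[ReLU networks]\label{cor.relu}
Let $\Phi\colon\R^k\to\R^n$ be a ReLU network whose image has dimension $M\ge2$. Let $F_1,\dots,F_t$ be the distinct affine hulls of the $M$-dimensional polyhedra of the image. For $N\ge2$, every vector in $\im(A\circ\Phi)$ is recoverable for generic $A\in\R^{N\times n}$ if and only if $N\ge N_*:=2d(\im\Phi)$. Moreover:
\begin{enumerate}
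\item If $\Phi$ has no biases, then $N_*=4M-4$ when $t=1$, and $N_*=4M-2$ when $t\ge2$.
\item If biases are allowed, then $N_*=4M$ unless every $F_i$ contains the origin or every $F_i$ equals $F_1$ or $-F_1$.
\end{enumerate}
\end{corollary}

For sparse signals, Edidin and Suresh~\cite{ES} proved that $N\ge2M$ and $N\ge4M-2$ suffice in a generic basis, for generic signals and for all signals respectively. The bounds of~\cite{BDES} for a generic orthonormal basis are $2M+2$ and $4M+2$. We find that orthonormality costs nothing and that the smaller bounds are exact.

\begin{corollary}[Sparsity]\label{cor.sparse}
Let $2\le M<N$, and consider the $M$-sparse vectors in a generic basis, or in a generic orthonormal basis, of $\R^N$. A generic such vector is recoverable if and only if $N\ge2M$. All of them are recoverable if and only if $N\ge4M-2$.
\end{corollary}

\subsection{Organization of the paper}

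Section~\ref{sec.strategy} sets up a model that contains the power spectrum and proves sufficiency. Sections~\ref{sec.GL} and~\ref{sec.SO} prove necessity for linear translates and for rotations. Section~\ref{sec.class} proves the classification and the corollaries. Section~\ref{sec.MRA} treats multi-reference alignment and cryo-EM, and Section~\ref{sec.future} lists open questions.

\section{Common strategy for the proofs}\label{sec.strategy}

\subsection{The power spectrum and Gram matrices}

Let $V=\bigoplus_{\ell=1}^R\R^{N_\ell\times r_\ell}$, with the Frobenius inner product, and let $N=\dim V$. We assume throughout that $R\ge2$. The measurements of $x=(x_1,\dots,x_R)$ are
\begin{equation}\label{eq.model}
m(x)=(x_1^Tx_1,\dots,x_R^Tx_R).
\end{equation}
We call $V$ \emph{multiplicity free} if all $r_\ell=1$. In the real Fourier basis, the power spectrum is the multiplicity-free case with $R=\lfloor N/2\rfloor+1$ and $N_\ell\in\{1,2\}$~\cite[Section 2.1]{BDES}. In that case, for every integer $k$,
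\begin{equation}\label{eq.RN}
R>k\quad\Longleftrightarrow\quad N\ge2k.
\end{equation}

The fibers of $m$ are the orbits of $H=\prod_\ell\OO(N_\ell)$, acting by left multiplication. Orbits of points with blocks of full rank have the smallest codimension, which is
\[
K=\sum_\ell K_\ell,\qquad K_\ell=k_\ell r_\ell-\binom{k_\ell}{2},\qquad k_\ell=\min(N_\ell,r_\ell).
\]
We have $K\ge R$, with equality when $V$ is multiplicity free. The set of \emph{collisions}
\[
\C=\{(x,y)\mid m(x)=m(y)\}=\{(x,hx)\mid x\in V,\ h\in H\}
\]
has codimension $K$ in $V\times V$. As is usual in real phase retrieval~\cite{BCE,Edidin,WX}, we also use the coordinates $u=x+y$ and $v=x-y$. In them, $\C$ becomes
\[
Z=\{(u,v)\mid u_\ell^Tv_\ell+v_\ell^Tu_\ell=0\text{ for all }\ell\}.
\]
The set $Z$ consists of orthogonal pairs, and it is invariant under rescaling $u$ and $v$ separately. So for independent $x,y$, whether $m(Ax)=m(Ay)$ depends only on $A$ and $\gamma(x,y)$. Dependent pairs cause no ambiguity, since dependent vectors of equal norm agree up to sign.

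\subsection{Sufficiency by fiber dimension counting}

\begin{proposition}\label{prop.suff}
Let $\M\subset V$ be semi-algebraic of dimension $M\ge1$.
\begin{enumerate}
\item For generic $A\in\GL(N)$, a generic vector of $A\cdot\M$ is recoverable if $K>M$, and every vector is recoverable if $K>d(\M)$. The latter also holds for $\M\subset\R^n$ and generic $A\in\R^{N\times n}$.
\item For generic $A\in\SO(N)$, a generic vector of $A\cdot\M$ is recoverable if $K>s(\M)+1$, and every vector is recoverable if $K>d_0(\M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For independent $u,v$, the map $A\mapsto(Au,Av)$ is a linear surjection onto $V\times V$. Hence the condition $(Au,Av)\in Z$ has codimension $K$ among all matrices.

For orthogonal non-zero $u,v$, the map $A\mapsto([Au],[Av])$ is a fiber bundle from $\SO(N)$ onto the manifold of orthogonal pairs of lines. This manifold has dimension $2N-3$, and the image of $Z$ in it has dimension at most $2N-K-2$. Hence the condition has codimension at least $K-1$ in $\SO(N)$. A rotation can produce a collision only if $|x|=|y|$, that is, if $u\perp v$.

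Taking the union over $D(\M)$, or over $D_0(\M)$ for rotations, we see that the matrices with an ambiguous pair have codimension at least $K-d(\M)$, or $K-d_0(\M)$. This proves the claims about every vector.

For generic vectors, consider the triples $(x,y,A)$ with $x,y\in\M$ independent and $m(Ax)=m(Ay)$. The pairs that can occur have dimension at most $2M$, or $M+s(\M)$ for rotations. The fiber over a generic $A$ therefore has dimension at most $2M-K$, or $M+s(\M)-K+1$, if it is non-empty. Under the hypotheses this is less than $M$, and the same is true of its projection to $x$.
\end{proof}

\subsection{Reduction of necessity to one transverse collision}

A dimension count does not show that real solutions exist. For that we use the implicit function theorem in the following form. If a smooth map meets a submanifold transversally at a point, then every nearby map in a smooth family meets the submanifold at a nearby point. It therefore suffices to find one matrix with one transverse collision.

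To find it, we maximize a rank and apply a standard fact about spaces of matrices of bounded rank (compare~\cite{Flanders}).

\begin{lemma}\label{lem.rank}
Let $\Lambda,\Lambda'$ be linear maps between the same finite-dimensional spaces. If $\rank(\Lambda+t\Lambda')\le\rank\Lambda$ for all $t$, then $\Lambda'(\ker\Lambda)\subset\im\Lambda$.
\end{lemma}

\begin{proof}
Suppose $e\in\ker\Lambda$ and $\Lambda'e\notin\im\Lambda$. Let $\Lambda e_1,\dots,\Lambda e_k$ be a basis of $\im\Lambda$. For small $t\ne0$, the images of $e/t,e_1,\dots,e_k$ under $\Lambda+t\Lambda'$ are independent, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm.GL}}\label{sec.GL}

We work in the model~\eqref{eq.model}. An orthogonal matrix of odd size always has an eigenvalue $\pm1$, and this leads to one condition on $V$.

\begin{definition}\label{def.bal}
For each $\ell$ with $N_\ell$ odd, let $c_\ell=\max(r_\ell-N_\ell+1,0)$. Given signs $\epsilon_\ell=\pm1$ for these indices, let $c_\pm=\sum_{\epsilon_\ell=\pm1}c_\ell$. We call $V$ \emph{balanced} if the signs can be chosen so that $c_+,c_-\le\lceil K/2\rceil$.
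\end{definition}

Since $c_\ell\le K_\ell$, we always have $c_++c_-\le K$. A multiplicity-free $V$ is balanced, because then $c_\ell\le1$.

\subsection{A model collision}

Let $z\in V$ have blocks of full rank. The tangent space to its orbit consists of the tuples $(\Omega_\ell z_\ell)$ with $\Omega_\ell$ skew-symmetric. The normal space is therefore
\[
\nu=\{\xi\in V\mid \xi_\ell z_\ell^T\text{ is symmetric for all }\ell\},\qquad\dim\nu=K.
\]
For $h\in H$, let $\nu_\pm=\{\xi\in\nu\mid h\xi=\pm\xi\}$. Let $\pi$ and $\pi_\pm$ be the orthogonal projections onto $\nu$ and $\nu_\pm$. We have $\pi z=z$. We also have $\pi h^Tz=\pi hz$, because $h-h^T$ is skew-symmetric.

The map $(z',h')\mapsto(z',h'z')$ has constant rank near $(z,h)$. Its local image is a submanifold $\C'\subset\C$ whose tangent space at $(z,hz)$ is the kernel of
\begin{equation}\label{eq.normal1}
(p,q)\mapsto\pi(p-h^Tq)\in\nu.
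\end{equation}
In the coordinates $(u,v)$ we obtain a submanifold $Z'\subset Z$, whose tangent space at the corresponding point is the kernel of
\begin{equation}\label{eq.normal2}
(p,q)\mapsto\pi\big((1-h^T)p+(1+h^T)q\big)\in\nu.
\end{equation}

\begin{lemma}\label{lem.model}
Fix signs $\epsilon_\ell$ as in Definition~\ref{def.bal}. If all $N_\ell=1$, assume that both signs occur. Then $z$ and $h$ can be chosen so that:
\begin{enumerate}
\item $z$ and $\pi hz$ are linearly independent;
\item $\dim\nu_\pm=c_\pm$, and $\pi_\pm z\ne0$ whenever $c_\pm>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any $z$ with blocks of full rank. For odd $N_\ell$, choose a unit vector $e_\ell\in\R^{N_\ell}$, outside the column space of $z_\ell$ if $r_\ell<N_\ell$, and set $h_\ell e_\ell=\epsilon_\ell e_\ell$. For even $N_\ell$, put $e_\ell=0$. Split $e_\ell^\perp$ into orthogonal planes, and let $h_\ell$ rotate each of them through an angle $\theta_\ell$ with $\sin\theta_\ell\ne0$.

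Each $z_\ell$, placed in its own block, belongs to $\nu$. So if $\pi hz=\lambda z$, then $\ip{h_\ell z_\ell}{z_\ell}/|z_\ell|^2=\lambda$ for every $\ell$. When $N_\ell=1$, this ratio is $\epsilon_\ell$. When $N_\ell\ge2$, it is a non-constant function of $\theta_\ell$, since the columns of $z_\ell$ do not all lie in $\R e_\ell$. As $R\ge2$, the angles can be chosen so that the ratios are not all equal. This proves the first claim.

A block contributes to $\nu_\pm$ only if $N_\ell$ is odd and $\epsilon_\ell=\pm1$. Its contribution consists of the matrices $e_\ell w^T$ for which $e_\ell(z_\ell w)^T$ is symmetric, that is, for which $z_\ell w\in\R e_\ell$. If $r_\ell<N_\ell$, this forces $w=0$. If $r_\ell\ge N_\ell$, the solutions $w$ form a space of dimension $r_\ell-N_\ell+1$. One of them has $z_\ell w=e_\ell$, so that $\ip{e_\ell w^T}{z_\ell}=1$. This proves the second claim.
\end{proof}

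The first claim implies that $z$ and $hz$ are independent. Given independent $x,y\in\M$, put
\[
P=\Span(x,y),\qquad \A=\{A\mid Ax=z,\ Ay=hz\}.
\]
The set $\A$ is an affine space of matrices. Its elements can be prescribed freely on any subspace that meets $P$ only in $0$.

\subsection{Generic signals}

\begin{proposition}\label{prop.GLgen}
Let $\M\subset V$ be semi-algebraic of dimension $M\ge K$. For a non-empty open set of $A\in\GL(N)$, the non-recoverable vectors of $A\cdot\M$ form a set of dimension $M$.
\end{proposition}

\begin{proof}
Since $M\ge2$, an $M$-dimensional piece $\N$ contains independent vectors $x,y$. Take $z,h$ from Lemma~\ref{lem.model}, with any admissible signs. For $A\in\A$, the map $\pi A$ is injective on $P$. Since $M\ge K$, we can prescribe $A$ on a complement of $P\cap T_x\N$ in $T_x\N$ so that $\pi A(T_x\N)=\nu$. By~\eqref{eq.normal1}, the map $x'\mapsto(Ax',Ay)$ on $\N$ is then transverse to $\C'$ at $x$.

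Consequently, for every $A'$ near $A$ and every $y'\in\N$ near $y$, some $x'\in\N$ near $x$ satisfies $m(A'x')=m(A'y')$. The vectors $A'x'$ and $A'y'$ are near $z$ and $hz$, so they are independent. The invertible matrices near $A$ form the required open set.
\end{proof}

\subsection{All signals}

\begin{proposition}\label{prop.GLall}
Let $V$ be balanced, and let $\M\subset\R^n$ be semi-algebraic with $d(\M)\ge K$. For a non-empty open set of $A\in\R^{N\times n}$, the set $A\cdot\M$ contains two independent vectors with the same measurements.
\end{proposition}

\begin{proof}
Choose pieces $\M_i,\M_j$ and an independent pair $(x,y)\in\M_i\times\M_j$ at which $\gamma$ has rank $d=d(\M)$. Put $u=x+y$ and $v=x-y$, and consider the map
\[
\Psi(x',y',\sigma,\tau)=\big(\sigma(x'+y'),\ \tau(x'-y')\big)
\]
on $\M_i\times\M_j\times\R^2$. The image $T$ of its differential at $(x,y,1,1)$ has dimension $d+2$. The projections of $T$ to the two factors are
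\[
T_1=T_x\M_i+T_y\M_j+\R u,\qquad T_2=T_x\M_i+T_y\M_j+\R v.
\]
Write $\dim T_k=d_k+1$. Then $d_1+d_2\ge d\ge K$ and $|d_1-d_2|\le1$. So the larger of $d_1,d_2$ is at least $\lceil K/2\rceil$, and the smaller is at least $\lfloor K/2\rfloor$.

Choose signs with $c_\pm\le\lceil K/2\rceil$. The smaller of $c_\pm$ is at most $\lfloor K/2\rfloor$. After reversing all the signs if necessary, we have
\[
c_-\le d_1,\qquad c_+\le d_2.
\]
If all $N_\ell=1$, then $c_++c_-=K\ge2$, so both signs occur. Take $z,h$ from Lemma~\ref{lem.model}. For $A\in\A$ we have $Au=(1+h)z$ and $Av=(1-h)z$. Define
\[
\Lambda_A\colon T\to\nu,\qquad\Lambda_A(p,q)=\pi\big((1-h^T)Ap+(1+h^T)Aq\big).
\]
It suffices to find $A\in\A$ for which $\Lambda_A$ is onto. Indeed, by~\eqref{eq.normal2}, the map $(A\times A)\circ\Psi$ is then transverse to $Z'$ at $(x,y,1,1)$. Since $Z$ is invariant under rescaling, every $A'$ near $A$ then has a collision $(A'x',A'y')$ near $(z,hz)$.

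\medskip\noindent\textbf{Step 1.} A generic $A\in\A$ satisfies
\begin{equation}\label{eq.step1}
\pi_+A(T_2)=\nu_+,\qquad\pi_-A(T_1)=\nu_-.
\end{equation}
Each condition is Zariski open, so we need only satisfy them separately. Consider the first, and assume $c_+>0$. If $T_2\cap P=\R v$, then $A$ is free on a subspace of $T_2$ of dimension $d_2\ge c_+$, which is enough. Otherwise $P\subset T_2$, and $A$ is free on a subspace of $T_2$ of dimension $d_2-1$. The vector $\pi_+Au=2\pi_+z\ne0$ supplies the remaining dimension. The second condition is treated in the same way, using $\pi_-Av=2\pi_-z$.

\medskip\noindent\textbf{Step 2.} Choose $A\in\A$ that satisfies~\eqref{eq.step1} and maximizes $\rank\Lambda_A$ over $\A$. This is possible because both conditions are generic. Suppose that some non-zero $\xi\in\nu$ is orthogonal to $\im\Lambda_A$. Then $\dim\ker\Lambda_A\ge(d+2)-(K-1)\ge3$.

On $P\times P$, the formula for $\Lambda_A$ sends $(u,0)$ and $(0,v)$ to zero, and
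\[
(v,0)\mapsto2(z-\pi hz),\qquad(0,u)\mapsto2(z+\pi hz).
\]
These two vectors are independent, so $\ker\Lambda_A$ meets $P\times P$ in dimension at most two. Hence there are $(p,q)\in\ker\Lambda_A$ and $w\perp P$ for which $a=\ip wp$ and $b=\ip wq$ are not both zero.

For every $\zeta\in V$, the line $A+t\zeta w^T$ lies in $\A$. Lemma~\ref{lem.rank} gives
\[
\ip{\xi}{a(1-h^T)\zeta+b(1+h^T)\zeta}=0.
\]
Since $\zeta$ is arbitrary, $(a+b)\xi=(a-b)h\xi$. Here $a\ne b$, as otherwise $\xi=0$. So $\xi$ is a real eigenvector of the orthogonal map $h$, and it lies in $\nu_+$ or in $\nu_-$.

If $\xi\in\nu_+$, then $0=\ip{\xi}{\Lambda_A(p',q')}=2\ip{\xi}{Aq'}$ for all $(p',q')\in T$. Thus $\xi\perp A(T_2)$. Similarly, $\xi\in\nu_-$ gives $\xi\perp A(T_1)$. Both contradict~\eqref{eq.step1}, so $\Lambda_A$ is onto.
\end{proof}

Theorem~\ref{thm.GL} follows from Propositions~\ref{prop.suff}, \ref{prop.GLgen} and~\ref{prop.GLall}, together with~\eqref{eq.RN}.

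\section{Proof of Theorem~\ref{thm.SO}}\label{sec.SO}

In this section $V$ is multiplicity free, so $K=R$. A rotation $A$ pulls the blocks of $V$ back to an orthogonal decomposition $\R^N=U_1\oplus\dots\oplus U_R$ with $\dim U_j=N_j$. Every such decomposition arises in this way. If $\Pi_j$ is the projection onto $U_j$, then $m(Ax)=(|\Pi_jx|^2)_j$.

We can no longer prescribe $A$ freely on a subspace. Instead we use the following lemma, a variant of standard facts about Lagrangian complements.

\begin{lemma}\label{lem.lagr}
Let $W$ be a Euclidean space, and let $T\subset W\times W$ be a subspace of dimension $k\le\dim W$. There are mutually orthogonal subspaces $E,F\subset W$ with $\dim E+\dim F=k$ such that no non-zero $(p,q)\in T$ has both $p\perp E$ and $q\perp F$.
\end{lemma}

\begin{proof}
Choose a symmetric operator $S$ on $W$ that maximizes the rank of the map $T\to W$, $(p,q)\mapsto p+Sq$. Suppose that a non-zero $(p,q)$ lies in the kernel. Then $q\ne0$. Lemma~\ref{lem.rank}, applied to $S+t\zeta\zeta^T$, shows that the image contains $\ip\zeta q\zeta$ for every $\zeta$. So the image is all of $W$, although the rank is less than $k$. This contradiction shows that the map is injective.

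Let $e_i$ be an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$. The functionals $\ip{e_i}p+\lambda_i\ip{e_i}q$ span $T^*$, so some $k$ of them have a non-zero wedge product. Expand this product and pick a non-zero term. For each of the $k$ indices, the term uses exactly one of $\ip{e_i}p$ and $\ip{e_i}q$. Let $E$ be spanned by the $e_i$ of the first kind, and $F$ by those of the second.
\end{proof}

Let $u,v$ be orthonormal, let $W=\Span(u,v)^\perp$, and let $E,F\subset W$ be mutually orthogonal. An \emph{adapted frame} is the union of two orthonormal bases: a basis of $\R v\oplus E$ with no vector orthogonal to $v$, and a basis of $\R u\oplus F$ with no vector orthogonal to $u$. Such bases always exist.

Suppose that we distribute the frame vectors among the $U_j$, and fill the remaining dimensions with vectors orthogonal to the whole frame. Each frame vector is orthogonal to exactly one of $u$ and $v$, and the added vectors are orthogonal to both. Therefore
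\begin{equation}\label{eq.frame}
\ip{\Pi_ju}{v}=0\quad\text{for all }j.
\end{equation}

\begin{proposition}\label{prop.SOall}
Let $\M\subset V$ be semi-algebraic with $d_0(\M)\ge R$. For a non-empty open set of $A\in\SO(N)$, the set $A\cdot\M$ contains two independent vectors with the same measurements.
\end{proposition}

\begin{proof}
The orthonormal pairs $(u,v)$ with $([u],[v])\in D_0(\M)$ contain a manifold $\D$ of dimension $R-1$. The map
\[
f(u,v)=\big(\ip{\Pi_ju}v\big)_{j=1}^R
\]
sends $\D$ into the hyperplane of $\R^R$ where the coordinates sum to zero. Each zero of $f$ gives a collision of independent vectors. So it suffices to find a decomposition for which $f$ has a zero with injective differential.

A tangent vector $(p,q)$ to $\D$ at $(u,v)$ satisfies
\[
\ip pu=\ip qv=0,\qquad\ip pv=-\ip qu,\qquad df_j(p,q)=\ip{\Pi_jv}p+\ip{\Pi_ju}q.
\]
Suppose that $U_j$ contains exactly one frame vector $g$. Then $df_j$ is a non-zero multiple of $\ip gp$ if $g\in\R v\oplus E$, and of $\ip gq$ if $g\in\R u\oplus F$. We distinguish two cases, according to the one-form $\omega(p,q)=\ip pv$ on $\D$. Note that tangent vectors in $\ker\omega$ lie in $W\times W$.

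\medskip\noindent\textbf{Case 1: $\omega\ne0$ at some point $(u,v)\in\D$.} At this point, $T=\ker\omega$ has dimension $R-2\le N-2=\dim W$. Take $E,F$ from Lemma~\ref{lem.lagr}. An adapted frame has $R$ vectors, and we place one in each $U_j$. Then $f(u,v)=0$ by~\eqref{eq.frame}. If $df(p,q)=0$, then $p\perp\R v\oplus E$ and $q\perp\R u\oplus F$. Thus $(p,q)\in T$, and $(p,q)=0$ by the choice of $E$ and $F$.

\medskip\noindent\textbf{Case 2: $\omega$ vanishes on $\D$.} Let $T\subset W\times W$ be the tangent space at any point. The form
\[
d\omega\big((p,q),(p',q')\big)=\ip q{p'}-\ip{q'}p
\]
vanishes on $T$ and is non-degenerate on $W\times W$. Hence $R-1=\dim T\le\dim W=N-2$. It follows that Lemma~\ref{lem.lagr} applies to $T$, and that some block, say the last, has $N_R\ge2$.

An adapted frame now has $R+1$ vectors. Place one vector from each of its two bases in $U_R$, and one of the remaining vectors in each other $U_j$. Again $f(u,v)=0$. Suppose that $df(p,q)=0$. Then $p$ is orthogonal to all the basis vectors of $\R v\oplus E$, except possibly the one in $U_R$. It is also orthogonal to $v$, which has a non-zero coefficient on that vector. So $p\perp E$. In the same way $q\perp F$, and hence $(p,q)=0$.
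\end{proof}

\begin{proposition}\label{prop.SOgen}
Let $\M\subset V$ be semi-algebraic of dimension $M$, with $s(\M)+1\ge R$. For a non-empty open set of $A\in\SO(N)$, the non-recoverable vectors of $A\cdot\M$ form a set of dimension $M$.
\end{proposition}

\begin{proof}
Write $s=s(\M)$. If $s=M$, choose an $M$-dimensional manifold $\N\subset\M$ contained in a sphere about the origin. If $s=M-1$, choose one on which the norm is a submersion. In both cases, a non-empty slice $\Sigma=\N\cap S_\rho$ is a manifold of dimension $s\ge R-1\ge1$.

Fix $y\in\Sigma$ and a non-zero $\tau\in T_y\Sigma$. Moving slightly from $y$ in the direction $\tau$, we find $x\in\Sigma$ with $\ip x\tau\ne0$. Since $\tau\perp y$, the vectors $x$ and $y$ are independent. Let $u,v$ be the normalizations of $x+y$ and $x-y$. The space $T_y\Sigma\cap x^\perp$ lies in $W$ and has dimension $s-1\ge R-2$. Choose a subspace $E$ of it of dimension $R-2$, let $F=0$, and place one vector $g_j$ of an adapted frame in each $U_j$. By~\eqref{eq.frame}, the corresponding rotation satisfies $m(Ax)=m(Ay)$.

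The differential of $|\Pi_j\cdot|^2$ at $y$ is $2\ip{g_j}y\ip{g_j}{\cdot}$, and $\ip{g_j}y\ne0$. A vector in $\R\tau\oplus E$ annihilated by all these functionals is orthogonal to $x$ and to $E$, so it is zero. Thus $m\circ A$, as a map from $\Sigma$ to the hyperplane with coordinate sum $\rho^2$, is a submersion at $y$. If $s=M-1$, it follows that $m\circ A\colon\N\to\R^R$ is a submersion at $y$, because the coordinates sum to the squared norm.

In both cases, for every rotation $A'$ near $A$ and every $x'\in\N$ near $x$, the equation $m(A'y')=m(A'x')$ has a solution $y'\in\N$ near $y$. This solution is independent of $x'$.
\end{proof}

Theorem~\ref{thm.SO} follows from Propositions~\ref{prop.suff}, \ref{prop.SOall} and~\ref{prop.SOgen}, together with~\eqref{eq.RN}.

\section{Proof of Theorem~\ref{thm.class}}\label{sec.class}

Let $\M_i$ be the pieces of $\M$, with dimensions $M_i$. We write $T_x$ for the tangent space at $x$ to the piece containing it. For an independent pair $(x,y)\in\M_i\times\M_j$, set
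\[
\delta(x,y)=\dim\{(a,b)\in\R^2\mid ax+by\in T_x,\ bx+ay\in T_y\}.
\]
A tangent vector $(p,q)$ lies in $\ker d\gamma$ exactly when $p+q\in\R(x+y)$ and $p-q\in\R(x-y)$. This means that $(p,q)=(ax+by,bx+ay)$ for some $a,b$. Therefore
\begin{equation}\label{eq.rank}
d(\M)=\max\big(M_i+M_j-\delta(x,y)\big),
\end{equation}
where the maximum runs over all $i,j$ and all independent pairs in $\M_i\times\M_j$. As $0\le\delta\le2$, we get $2M-2\le d(\M)\le2M$.

Call a piece \emph{conical} if $x\in T_x$ at each of its points. The rank of $(t,x)\mapsto tx$ shows that this holds exactly when the piece lies in a cone of the same dimension. On a non-conical piece, analyticity gives $x\notin T_x$ on a dense open subset.

\subsection{Linear translates}

The main step is the following rigidity statement. The case $i=j$ is allowed.

\begin{lemma}\label{lem.quadric}
Let $\M_i,\M_j$ be pieces of dimension $M\ge2$, with $\M_i$ non-conical. Suppose that $\delta\ge1$ at all independent pairs of $\M_i\times\M_j$. Then both pieces lie in a central quadric of dimension $M$ that depends only on $\M_i$.
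\end{lemma}

\begin{proof}
Let $\M_i^\circ=\{x\in\M_i\mid x\notin T_x\}$. For $x\in\M_i^\circ$ put $L_x=T_x\oplus\R x$. If $y\in\M_j$ is independent of $x$, there is a non-zero $(a,b)$ with
\begin{equation}\label{eq.ab}
ax+by\in T_x,\qquad bx+ay\in T_y.
\end{equation}
Here $b\ne0$, because $x\notin T_x$. The first relation gives $y\in L_x$. Such $y$ are dense in $\M_j$, so $L:=\Span\M_j\subset L_x$. The second relation gives $x\in L$. This holds for every $x\in\M_i^\circ$, so $L_x\subset L$ as well. Thus $L=L_x=\Span\M_i^\circ$ has dimension $M+1$.

No non-zero $y\in\M_j$ lies in $T_y$. Otherwise~\eqref{eq.ab} would place a dense subset of $\M_i^\circ$ in the $M$-dimensional space $T_y$. So for $w\in\M_i^\circ$, and for non-zero $w\in\M_j$, there is a unique $\alpha_w\in L^*$ with kernel $T_w$ and $\alpha_w(w)=1$. The relations~\eqref{eq.ab} become $a+b\alpha_x(y)=0$ and $b\alpha_y(x)+a=0$. Hence
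\begin{equation}\label{eq.recip}
\alpha_x(y)=\alpha_y(x).
\end{equation}
By continuity, this also holds for dependent pairs.

Let $y$ run through a basis of $L$ contained in $\M_j$. Then~\eqref{eq.recip} shows that $\alpha_x$ depends linearly on $x$. That is, $\alpha_x=\beta(x,\cdot)$ on $\M_i^\circ$ for a bilinear form $\beta$ on $L$. Since $\M_i^\circ$ spans $L$, the form is determined by $\M_i$, and~\eqref{eq.recip} gives $\alpha_y=\beta(\cdot,y)$. Thus $\beta(w,w)=1$ on dense subsets of both pieces, and so on both pieces.
\end{proof}

\begin{proof}[Proof of parts 1 and 2]
By~\eqref{eq.rank}, $d(\M)<2M$ exactly when $\delta\ge1$ on every pair of $M$-dimensional pieces. Suppose that this holds. Then either all these pieces are conical, or Lemma~\ref{lem.quadric} places all of them in one central quadric.

Conversely, if they are all conical, then $(a,b)=(1,0)$ shows that $\delta\ge1$. Suppose that they lie in $\{Q=1\}\subset L$. Then $x+y$ and $x-y$ are orthogonal for the bilinear form of $Q$. So $\gamma(x,y)$ lies in a hypersurface of $\PP(L)\times\PP(L)$, which has dimension $2M-1$. This proves part~1.

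Next, $d(\M)=2M-2$ exactly when two conditions hold: $\delta=2$ on pairs of $M$-dimensional pieces, and $\delta\ge1$ on pairs of pieces of dimensions $M$ and $M-1$. The first says that $x,y\in T_x$ for all independent $x,y$ in $M$-dimensional pieces. Equivalently, these pieces lie in one $M$-dimensional linear subspace $L$.

Assume this, and consider a piece of dimension $M-1$. If it lies in $L$, the second condition holds for it, since $\PP(L)\times\PP(L)$ has dimension $2M-2$. Otherwise its generic point $y$ lies outside $L$, and $ax+by\in T_x=L$ forces $b=0$. So the second condition holds exactly when the piece is conical. This proves part~2.
\end{proof}

\subsection{Rotations}

When $|x|=|y|$, a kernel vector $(p,q)=(ax+by,bx+ay)$ satisfies $\ip xp=\ip yq$. It is therefore tangent to the locus $|x|=|y|$. Wherever this equation cuts out a hypersurface of $\M_i\times\M_j$ transversally, the restriction of $\gamma$ to the hypersurface has rank
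\begin{equation}\label{eq.rank0}
M_i+M_j-1-\delta(x,y).
\end{equation}
If an $M$-dimensional piece has non-constant norm, this gives $d_0(\M)\ge2M-2$. If an $M$-dimensional piece $\M_i$ has constant norm, then $D_0(\M_i)=D(\M_i)$, and part~2 gives $d_0(\M)\ge2M$. Finally, $d_0(\M)\le d(\M)+1\le2M+1$.

\begin{proof}[Proof of parts 3 and 4]
Only finitely many slices $\M\cap S_\rho$ have dimension $M$. The pairs of equal norm in all other slices form a set of dimension at most $2M-1$. So $d_0(\M)=2M+1$ exactly when some $M$-dimensional slice has $d=2M$. An $M$-dimensional subset of $S_\rho$ lies in no $M$-dimensional cone. It lies in a central quadric of dimension $M$ exactly when it lies in a linear subspace of dimension $M+1$. Part~3 now follows from part~1.

If $\M$ is a cone, choose its pieces to be cones. Then $\delta(x,y)=2$ if $y\in T_x$ and $x\in T_y$, and $\delta(x,y)=1$ otherwise. This is unchanged when $x$ and $y$ are rescaled to have equal norm. Comparing~\eqref{eq.rank} with~\eqref{eq.rank0} proves part~4.
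\end{proof}

\begin{proof}[Proof of part 5]
Suppose that $d_0(\M)<2M$. As shown above, no $M$-dimensional piece has constant norm. Conical pieces are of kind (a), so consider a generic point of a non-conical $M$-dimensional piece. It has a neighborhood $\N$ on which $x\notin T_x$, the norm is a submersion, and the slices $\Sigma_\rho=\N\cap S_\rho$ are connected. By analyticity, $L_\rho=\Span\Sigma_\rho$ is the span of any germ of $\Sigma_\rho$. Since the point is generic, we may assume that $\dim L_\rho$ is constant.

By~\eqref{eq.rank0}, we have $\delta(x,y)\ge1$ for independent $x,y\in\Sigma_\rho$. As in Lemma~\ref{lem.quadric}, this gives $L_\rho\subset T_x\oplus\R x$ for each $x\in\Sigma_\rho$. If $\dim L_\rho\le M$, then $\N$ is of kind (b). So assume that $L_\rho=T_x\oplus\R x$.

After shrinking the range of $\rho$, choose a basis $y_k(\rho)\in\Sigma_\rho$ of $L_\rho$ that depends smoothly on $\rho$. Each derivative $y_k'(\rho)$ is tangent to $\N$, so it lies in $L_\rho$. Hence $L_\rho=L$ does not depend on $\rho$.

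Define $\alpha_x\in L^*$ as before. The identity~\eqref{eq.recip} holds within each slice. It follows that $\alpha_x=\beta_\rho(x,\cdot)$ on $\Sigma_\rho$, for a symmetric bilinear form $\beta_\rho$ depending smoothly on $\rho$. Differentiate $\beta_\rho(x,x)=1$ along a curve $x(\rho)\in\Sigma_\rho$. Since $\beta_\rho(x,x')=\alpha_x(x')=0$, we obtain $\beta_\rho'(x,x)=0$ on $\Sigma_\rho$.

Let $I$ be the inner product on $L$. The form $\beta_\rho$ is not a multiple of $I$, because $T_x$ is not orthogonal to $x$. So $\beta_\rho-\rho^{-2}I$ gives a non-zero quadratic form that vanishes on $\Sigma_\rho$. The cone over $\Sigma_\rho$ is a connected analytic hypersurface of $L$ that lies in no hyperplane. A non-zero quadratic form vanishing on it is therefore irreducible. Any two such forms are proportional, since otherwise their common zeros would have codimension at least two. Consequently
\[
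\beta_\rho'=c(\rho)\,(\beta_\rho-\rho^{-2}I)
\]
for a smooth function $c$. Solving this equation modulo $I$ gives $\beta_\rho=\kappa(\rho)\beta_{\rho_0}+\lambda(\rho)I$, where $\rho_0$ is fixed and $\kappa$ never vanishes. With $Q(x)=\beta_{\rho_0}(x,x)$, we get $Q(x)=(1-\lambda(\rho)\rho^2)/\kappa(\rho)$ on $\Sigma_\rho$. So $\N$ is of kind (c).
\end{proof}

\subsection{Implications for specific priors}\label{sec.examples}

\begin{proof}[Proof of Corollary~\ref{cor.relu}]
The criterion follows from Propositions~\ref{prop.suff} and~\ref{prop.GLall}, which allow rectangular matrices. Without biases, the image of $\Phi$ is a finite union of polyhedral cones. The first claim then follows from parts 1 and 2 of Theorem~\ref{thm.class}.

In general, an open subset of $F_i$ is conical exactly when $0\in F_i$. Suppose that a central quadric $\{Q=1\}\subset L$ of dimension $M$ contains an open subset of $F_1$. Then it contains $F_1$, and $F_1=\{\alpha=1\}$ for some $\alpha\in L^*$. By homogeneity $Q=\alpha^2$, so the quadric is $F_1\cup(-F_1)$. The second claim now follows from part~1 of Theorem~\ref{thm.class}.
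\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.sparse}]
The $M$-sparse vectors form a cone of dimension $M$ that contains at least two $M$-dimensional subspaces. Thus $s=M-1$, and Theorem~\ref{thm.class} gives $d=d_0=2M-1$. Now apply Theorems~\ref{thm.GL} and~\ref{thm.SO}.
\end{proof}

We can also verify the table in the introduction. By Theorem~\ref{thm.class}, the plane has $d=d_0=2$, the round sphere has $d=3$, and both tori have $d=4$. The sphere and the Clifford torus $S^1\times S^1\subset\R^4$ have constant norm, so for them $d_0=d+1$. On a torus of revolution about the third axis of $\R^3$, the coordinate $x_3$ is determined up to sign by $|x|$. Hence $D_0$ lies in the two-dimensional set $\{\ip uv=0,\ u_3v_3=0\}$. On the other hand, $\delta\le1$ wherever $x\notin T_x$, so~\eqref{eq.rank0} gives $\dim D_0\ge2$. Thus $d_0=3$.

\section{Multi-reference alignment}\label{sec.MRA}

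\subsection{Main result for the second moment}

In multi-reference alignment one observes noisy copies of $g\cdot x$, with $g$ drawn uniformly from a compact group acting on $V$. The second moment of the observations is equivalent to~\eqref{eq.model} when the representation is multiplicity free~\cite[Appendix B]{BDES}. The same is true for representations of $\SO(3)$ with arbitrary multiplicities~\cite{BE,BDES2}. In both cases, $N_\ell$ is the dimension of an irreducible summand and $r_\ell$ is its multiplicity.

For generic linear translates, it is proved in~\cite{BDES2} that $K>M$ suffices for generic signals and $K>2M$ for all signals. The next theorem gives exact conditions. It also shows that the balance hypothesis is precisely what the second of them requires.

\begin{theorem}\label{thm.MRA}
Consider the measurements~\eqref{eq.model} with $R\ge2$. Let $\M\subset V$ be semi-algebraic of dimension $M\ge1$.
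\begin{enumerate}
\item A generic vector of $A\cdot\M$ is recoverable for generic $A\in\GL(N)$ if and only if $K>M$.
\item If $V$ is balanced, then every vector of $A\cdot\M$ is recoverable for generic $A\in\GL(N)$ if and only if $K>d(\M)$. If $V$ is not balanced, this equivalence fails for some linear prior.
\item Let $V$ be multiplicity free. A generic vector of $A\cdot\M$ is recoverable for generic $A\in\SO(N)$ if and only if $R>s(\M)+1$. Every vector is recoverable for generic $A\in\SO(N)$ if and only if $R>d_0(\M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sections~\ref{sec.strategy}--\ref{sec.SO} prove everything except the claim about unbalanced $V$. For that claim, put $M=\lceil K/2\rceil+1$. Every choice of signs has $\max(c_+,c_-)\ge M$, and in particular $M\le N$. A linear subspace $L$ of dimension $M$ has $d(L)=2M-2\ge K$. We show that every vector of a generic $L$ is nevertheless recoverable.

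Suppose that $x$ and $hx$ lie in $L$. For odd $N_\ell$, the sign $\epsilon_\ell=\det h_\ell$ is an eigenvalue of $h_\ell$. So the $\ell$-th block of $x-hx$ has rank less than $N_\ell$ when $\epsilon_\ell=1$. The same holds for $x+hx$ when $\epsilon_\ell=-1$. Matrices of rank less than $N_\ell$ have codimension $c_\ell$ in $\R^{N_\ell\times r_\ell}$. Thus one of $x\pm hx$ lies in an algebraic cone of codimension at least $M$, which depends only on the signs. A generic $M$-dimensional subspace meets these finitely many cones only at the origin. Hence $hx=\pm x$.
\end{proof}

\subsection{Example: band-limited functions and cryo-EM}

Functions on $S^2$ of band-limit $L\ge1$ form a multiplicity-free representation of $\SO(3)$ with $R=L+1$. So all signals are recoverable under a generic linear translate exactly when $L\ge d(\M)$, and under a generic rotation exactly when $L\ge d_0(\M)$.

The cryo-EM model of~\cite{BDES2} consists of $r$ such functions, one on each radial shell. Here $N_\ell=2\ell+1$ and $r_\ell=r$ for $\ell=0,\dots,L$.

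\begin{corollary}\label{cor.cryo}
Consider the cryo-EM model with $L,r\ge1$, and a semi-algebraic prior $\M$ of dimension $M\ge2$. Every vector of $A\cdot\M$ is recoverable from its second moment for generic $A\in\GL(N)$ if and only if $K>d(\M)$. In particular, the condition $K>2M$ is necessary for every prior other than the cones and quadrics of Theorem~\ref{thm.class}(1).
\end{corollary}

\begin{proof}
We check that $V$ is balanced. The numbers $c_\ell=\max(r-2\ell,0)$ are non-increasing. So the signs $\epsilon_\ell=(-1)^\ell$ give $0\le c_+-c_-\le c_0=r$. A direct computation gives $K_1-c_1=2r-1\ge r$, and $K_\ell\ge c_\ell$ for all $\ell$. Hence $2c_+\le c_++c_-+r\le K$.
\end{proof}

\section{Future work}\label{sec.future}

\subsection{Rotations with multiplicities}
Proposition~\ref{prop.suff} shows that $K>d_0(\M)$ suffices under generic rotations for all the models~\eqref{eq.model}. We have proved necessity only in the multiplicity-free case. It would be interesting to decide it for cryo-EM, and to find the exact thresholds for unbalanced representations.

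\subsection{The probability of failure}
Below the threshold, a Gaussian or Haar-distributed matrix fails with positive probability. Our proofs give no estimate for this probability. For complex Gaussian frames of $4M-5$ vectors, Li~\cite{Li} proved that it tends to one as $M\to\infty$. One may ask which families of nonlinear priors behave in the same way.

\end{document}
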